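\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\lambar}{\overline{\Lambda}}
\newcommand{\laminv}{\overline{\Lambda}^{\leftarrow}}
\newcommand{\eqd}{\stackrel{\mathrm D}{=}}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rmi}{\mathrm i}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\BN}{\mathcal{BN}}
\newcommand{\St}{\mathcal S}
\newcommand{\CB}{\mathcal{CB}}
\newcommand{\HH}{\mathcal H}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}\par\medskip}
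\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Infinitely Divisible Trimmed Sums and\\ Hyperbolically Completely Monotone L\'evy Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Remove the $r$ largest jumps, up to a fixed time, from a driftless subordinator whose L\'evy measure is infinite and has a hyperbolically completely monotone (HCM) density. The stable, gamma and generalised gamma subordinators are of this kind. We prove that the remaining sum is infinitely divisible, indeed a generalised gamma convolution, and that the same law results from deleting jumps independently, with a probability depending on their size. This follows from a convolution factorisation of weighted sums of ordered jumps. Among infinite L\'evy measures, that factorisation holds at all times exactly when there is an HCM density. We deduce that every stable law with its $r$ largest positive and $s$ largest negative jumps removed is self-decomposable and has a bell-shaped density. We also show that sums, with bounded nonnegative weights, of ranked $\PD(\alpha,\theta)$ frequencies, $\theta>0$, or of the ranked points of the stable negative binomial point process, are distributed as Dirichlet means.
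\end{abstract}

\section{Introduction}\label{intro}
Stable laws with their extreme terms deleted have been studied since \citet{Darling} and \citet{AB}. They are the nonnormal limit laws of lightly trimmed sums \citep{Kesten}, and of lightly trimmed L\'evy processes at small times \citep{Fan}. \citet{IM} brought them into the theory of random discrete distributions. Starting from an $\alpha$-stable subordinator $S$, they discard the jumps $\Delta S_1^{(1)}\ge\cdots\ge\Delta S_1^{(r)}$ and divide the others by their sum ${}^{(r)}S_1$. This gives a law $\PD_\alpha^{(r)}$ on the infinite simplex, and they propose the same construction for the gamma and generalised gamma subordinators.

The difficulty with all of these objects is that trimming destroys the independence of increments. The usual response is to recover an infinitely divisible law indirectly. One may condition on the $r$th largest jump, which exhibits the trimmed sum as a mixture of truncated infinitely divisible laws \citep{BFM}. In the stable case one may instead divide by that jump, which gives the negative binomial structure in \citet[Prop.~11]{PY}, \citet{KM} and \citet{IM}. Neither device says what kind of distribution ${}^{(r)}S_1$ itself has.

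We show that it is infinitely divisible, and moreover a convolution factor of the untrimmed law. Its L\'evy density therefore lies below that of $S_1$, so that \emph{trimming has the same effect on the law of the sum as an independent thinning of the jumps}. Behind this is a comparison principle for weighted sums of ordered jumps. If the partial sums of the weights are increased, the law changes by the addition of an independent variable with a completely monotone L\'evy density. Our main result, Theorem \ref{main}, identifies the infinite L\'evy measures for which this holds at every time. They are those with a hyperbolically completely monotone (HCM) density, a class which includes all three examples of Ipsen and Maller. No regularity is assumed for the necessity.

The closest earlier work is Bondesson's theory of generalised gamma convolutions. The hyperbolic substitution and the integration of variables in Lemma \ref{hyp} are his methods; see \citet[Chaps.~5, 6]{B92}, and, for multivariate HCM functions, \citet{B09} and \citet{Sj}. His product theorem \citep{B15} gives a second route to part of our result in the stable case (Remark \ref{perp}). A single ordered stable jump is a negative power of a gamma variable, and is known to be a generalised gamma convolution \citep[see][]{BS}. Our contributions are to apply the hyperbolic calculus to the spacings between jumps, to extract the comparison principle from it, and to prove the converse.

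Section \ref{ord} leads up to the main theorem. Section \ref{trim} applies it to trimmed processes and Section \ref{pd} to Poisson-Dirichlet distributions. The Appendix shows that trimming does not preserve infinite divisibility in general. All our identities in law concern real random variables at a fixed time, not processes.

\section{Weighted Sums of Ordered Jumps}\label{ord}
Let $\Lambda$ be a measure on $(0,\infty)$ whose tail $\lambar(x)=\Lambda(x,\infty)$ satisfies
\begin{equation}\label{tail}
\lambar(x)<\infty\quad\text{for } x>0,\qquad \lambar(0+)=\infty.
\end{equation}
Write $\Delta_t^{(1)}\ge\Delta_t^{(2)}\ge\cdots$ for the points of a Poisson process with intensity $t\Lambda$. When $\Lambda$ is a L\'evy measure, these are the ordered jumps up to time $t$. Throughout, $\Gamma_a$ is a Gamma$(a,1)$ variable, and $(\Gamma_k)_{k\in\N}$ are the arrival times of a unit rate Poisson process. Thus $(\Delta_t^{(k)})_k\eqd(\laminv(\Gamma_k/t))_k$, where $\laminv$ is the inverse of $\lambar$. Gamma variables which appear as multipliers are independent of the variables they multiply.

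For a real sequence $c=(c_k)$ put $C_k=c_1+\cdots+c_k$, and write $c'\preceq c$ if $C'_k\le C_k$ for all $k$. If $c_k=0$ for $k>n$, summation by parts gives
\begin{equation}\label{Xc}
X_t(c):=\sum_{k=1}^n c_k\Delta_t^{(k)}
=\sum_{k=1}^{n-1}C_k\big(\Delta_t^{(k)}-\Delta_t^{(k+1)}\big)+C_n\Delta_t^{(n)}.
\end{equation}
So $0\preceq c'\preceq c$ implies $0\le X_t(c')\le X_t(c)$. We ask when the difference can be replaced, in law, by an independent summand.

\subsection{Stieltjes Functions and Generalised Gamma Convolutions}
The class $\St$ of \emph{Stieltjes functions} consists of the finite functions
\[
g(\lambda)=a+\int_{[0,\infty)}\frac{\mu(\rmd s)}{\lambda+s},\qquad\lambda>0,
\]
with $a\ge0$ and $\mu$ a positive measure. The class $\CB$ of \emph{complete Bernstein functions} consists of the functions $\lambda g(\lambda)$, $g\in\St$. For a random variable $X\ge0$ let $K_X(\lambda)=-\log\EE e^{-\lambda X}$. We use the following facts from \citet[Chaps.~2, 6--9]{SSV}.

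\begin{itemize}
\item[(F1)] A nonnegative function on $(0,\infty)$ is in $\St$ (respectively, $\CB$) if and only if it extends holomorphically to $\C\setminus(-\infty,0]$ with nonpositive (respectively, nonnegative) imaginary part in the upper half-plane.
\item[(F2)] Both classes are convex cones, closed under pointwise limits and mixtures when these are finite. For $f>0$, the statements $f\in\CB$, $1/f\in\St$ and $f(1/\cdot)\in\St$ are equivalent.
\item[(F3)] The $f\in\CB$ with $f(0+)=0$ are the exponents $K_X$ of the infinitely divisible $X\ge0$ with completely monotone L\'evy density, a drift being allowed. These laws form the \emph{Bondesson class}.
\item[(F4)] $X$ is a \emph{generalised gamma convolution} (GGC), that is, a weak limit of sums of independent gamma variables, if and only if $K_X'\in\St$. Then
\begin{equation}\label{thorin}
K_X(\lambda)=d\lambda+\int_{(0,\infty)}\log(1+\lambda/s)\,U(\rmd s),
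\end{equation}
where $d$ is the left extremity of $X$ and $U$ is its \emph{Thorin measure}. Equivalently, $X$ is infinitely divisible with a L\'evy density $\nu$ such that $x\nu(x)$ is completely monotone.
\end{itemize}
A GGC is self-decomposable, and so unimodal by \citet{Yam}. If $d=0$ in \eqref{thorin}, then $\lambda K_X'(\lambda)$ increases to the total mass of $U$, whence
\begin{equation}\label{mass}
\lim_{\lambda\to\infty}K_X(\lambda)/\log\lambda=U(0,\infty).
\end{equation}

\begin{definition}
{\rm (i)} For $X,X'\ge0$ write $X\dom X'$ if $K_X-K_{X'}\in\CB$. Equivalently, $X\eqd X'+D$, where $D$ is independent of $X'$ and has a law in the Bondesson class.

{\rm (ii)} Let $\HH$ be the class of positive $C^1$ functions $f$ on $(0,\infty)$ with $-f'/f\in\St$.
\end{definition}

\begin{remark}\label{basic}
(i)\ By (F2), $\dom$ is transitive and is preserved by weak limits. If $X\dom aX$ for all $a\in(0,1)$, then $X$ is a GGC, because $(K_X(\lambda)-K_X(a\lambda))/(1-a)\to\lambda K_X'(\lambda)$ as $a\uparrow1$.

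(ii)\ In Bondesson's terminology $\HH$ is the class of positive nonincreasing HCM functions, and an HCM density satisfying \eqref{tail} is automatically nonincreasing. We use only the definition above. Examples are $x^{-1-\alpha}e^{-bx}$ for $\alpha\ge-1$, $b\ge0$; $(1+x)^{-\gamma}$ for $\gamma>0$; and $x^{\beta-1}e^{-x^\beta}$ for $0<\beta\le1$. If $f\in\HH$ and $\varepsilon>0$, then $f(\varepsilon+\cdot)\in\HH$.
\end{remark}

\subsection{A Comparison Principle}
A \emph{positive form} on $(0,\infty)^n$ will mean a nonzero linear form $\ell(y)=\sum_i l_iy_i$ with all $l_i\ge0$. Put $\omega(x)=x+1/x$. Fix $C\in(0,\infty)^n$, positive forms $\ell,\ell_1,\ldots,\ell_m$ and numbers $a_i,\gamma,\gamma_j>0$. For $\lambda,\beta>0$ define
\begin{equation}\label{F}
F(\lambda,\beta)=\int_{(0,\infty)^n}e^{-\lambda\langle C,y\rangle}(1+\beta\ell(y))^{-\gamma}
\prod_{i=1}^ny_i^{a_i-1}\prod_{j=1}^m(1+\ell_j(y))^{-\gamma_j}\,\rmd y.
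\end{equation}

\begin{lemma}\label{hyp}
For each $u,\beta>0$ there are a $\sigma$-finite measure $Q$ and measurable functions $\kappa_1,\kappa_2,\kappa_3\ge0$ such that, for all $v,v'>0$,
\begin{equation}\label{rep}
F(uv,\beta v')F(u/v,\beta/v')=\int e^{-\kappa_1\omega(v)-\kappa_2\omega(v')-\kappa_3\omega(v/v')}\,\rmd Q.
\end{equation}
\end{lemma}

\pf{Lemma \ref{hyp}}
Call a function of positive variables $z_1,\ldots,z_k$ \emph{hyperbolic} if it has the form
\[
\int\exp\Big(-\sum_{i<j}\kappa_{ij}\,\omega(z_i/z_j)\Big)\rmd Q,
\]
with $Q$ $\sigma$-finite and $\kappa_{ij}\ge0$ measurable. The value $\infty$ is allowed.

Integration against $\rmd z_k/z_k$ preserves this property. Indeed, the terms involving $z_k$ add up to $A/z_k+Bz_k$, where $A=\sum_{i<k}\kappa_{ik}z_i$ and $B=\sum_{i<k}\kappa_{ik}/z_i$. We have
\[
\int_0^\infty e^{-A/z-Bz}\frac{\rmd z}{z}=\int_0^\infty e^{-\sigma-AB/\sigma}\frac{\rmd\sigma}{\sigma},
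\qquad
AB=\sum_{i<k}\kappa_{ik}^2+\sum_{i<j<k}\kappa_{ik}\kappa_{jk}\,\omega(z_i/z_j),
\]
both integrals being infinite if $A=B=0$. Tonelli's theorem gives the assertion.

Now write the left side of \eqref{rep} as an integral over $(y,y')$. Substitute $y_i=q_i/s_i$ and $y_i'=q_is_i$, so that
$(y_iy_i')^{a_i-1}\rmd y_i\,\rmd y_i'=2q_i^{2a_i-1}\rmd q_i\,\rmd s_i/s_i$.
The exponentials combine to $\exp(-u\sum_iC_iq_i\,\omega(v/s_i))$, and
\begin{align*}
\big(1+\beta v'\ell(y)\big)\big(1+\beta\ell(y')/v'\big)
={}&1+\beta^2\sum_il_i^2q_i^2+\beta\sum_il_iq_i\,\omega(v'/s_i)\\
&+\beta^2\sum_{i<j}l_il_jq_iq_j\,\omega(s_i/s_j).
\end{align*}
The same formula holds for each $\ell_j$, with $\beta$ and $v'$ replaced by $1$. Apply
$x^{-\gamma}=\int_0^\infty e^{-\tau x}\tau^{\gamma-1}\rmd\tau/\Gamma(\gamma)$
to each of these products, with the appropriate exponent, and integrate over $q$. The result is a hyperbolic function evaluated at $(1,v,v',s_1,\ldots,s_n)$. Integrating out $s_n,\ldots,s_1$ in turn gives \eqref{rep}. \halmos

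\begin{lemma}\label{pick}
Fix $\beta>0$ and put $\phi(\lambda)=F(\lambda,\beta)$, $\psi(\lambda)=-\beta\,\partial_\beta F(\lambda,\beta)$. Then $\psi/\phi\in\St$.
\end{lemma}

\pf{Lemma \ref{pick}}
Replace $y$ by $y/\lambda$ in the integrals for $\phi$ and $\psi$. For $\lambda$ in a compact subset of $\C\setminus(-\infty,0]$, the numbers $1+x/\lambda$, $x\ge0$, stay in that slit plane and are bounded away from $0$. Hence $\phi$ and $\psi$ extend holomorphically to the slit plane.

Fix $u>0$ and, with the notation of \eqref{rep}, set
\[
J_k(w)=\int\kappa_3^k\,e^{-(\kappa_1+\kappa_3)w-2\kappa_2}\,\rmd Q,\qquad k=0,1.
\]
We claim that, for $v>1$,
\begin{align}
\phi(uv)\phi(u/v)&=J_0(\omega(v)),\label{J0}\\
\phi(uv)\psi(u/v)-\psi(uv)\phi(u/v)&=(v-1/v)J_1(\omega(v)).\label{J1}
\end{align}
The first is \eqref{rep} at $v'=1$. For the second, subtract \eqref{rep} at $v'=e^{-\tau}$ from \eqref{rep} at $v'=e^\tau$, divide by $2\tau$, and let $\tau\downarrow0$. The factor containing $\kappa_2$ is the same in both terms. For small $\tau$ we have $\omega(ve^{\pm\tau})\ge2+\eta$, with some $\eta>0$. So the difference quotient of the integrand is at most a constant times $\kappa_3e^{-\eta\kappa_3}e^{-2(\kappa_1+\kappa_2+\kappa_3)}$. This is integrable, by \eqref{rep} at $v=v'=1$, and dominated convergence gives \eqref{J1}.

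The map $\omega$ sends $\C\setminus(-\infty,0]$ onto $\C\setminus(-\infty,-2]$, with fibres $\{v,1/v\}$. The left side of \eqref{J0} is invariant under $v\mapsto1/v$. It is therefore a holomorphic function of $w=\omega(v)$ on $\C\setminus(-\infty,-2]$, the singularity at $w=2$ being removable. By Landau's theorem \citep[Chap.~II, Thm.~5b]{Widder}, the Laplace transform of a positive measure is singular at its abscissa of convergence, when this is finite. Hence the integral $J_0(w)$ converges for $\re w>-2$. So does $J_1(w)$, since $\kappa_3\le\kappa_1+\kappa_3$.

Consequently \eqref{J0} and \eqref{J1} continue analytically to $v=e^{\rmi\vartheta}$, $0<\vartheta<\pi$. With $\lambda=ue^{\rmi\vartheta}$ they read
\[
|\phi(\lambda)|^2=J_0(2\cos\vartheta)>0,\qquad
\im\big(\psi(\lambda)\overline{\phi(\lambda)}\big)=-\sin\vartheta\,J_1(2\cos\vartheta)\le0.
\]
As $u$ is arbitrary, $\phi$ has no zeros in the slit plane, and (F1) applies to $\psi/\phi$. \halmos

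\begin{proposition}\label{comp}
Let $Y$ have a density on $(0,\infty)^n$ of the form
\begin{equation}\label{dens}
p(y)=\prod_{i=1}^ny_i^{a_i-1}\prod_{j=1}^mf_j(\ell_j(y)),
\end{equation}
where $a_i>0$, $f_j\in\HH$ and the $\ell_j$ are positive forms.

{\rm (i)} For $C\in(0,\infty)^n$, let $\EE_{\lambda C}$ denote expectation under the density proportional to $e^{-\lambda\langle C,y\rangle}p(y)$. For every positive form $\ell$, $b>0$ and $0<\delta\le1$, we have, as functions of $\lambda$,
\[
\EE_{\lambda C}\,\ell(Y)\in\St,\qquad \EE_{\lambda C}\,(b+\ell(Y))^{-\delta}\in\CB.
\]

{\rm (ii)} If $0\le C_i'\le C_i$ for all $i$, then $\langle C,Y\rangle\dom\langle C',Y\rangle$.
\end{proposition}

\pf{Proposition \ref{comp}}
(i)\ We first show that
\begin{equation}\label{frac}
\EE_{\lambda C}\,\frac{\beta\ell(Y)}{1+\beta\ell(Y)}\in\St,\qquad\beta>0.
\end{equation}
Suppose each $f_j$ is a finite product of functions $(1+bx)^{-\gamma}$ with $b,\gamma>0$. The tilted law is then defined whether or not $p$ is integrable, and \eqref{frac} follows by letting $\gamma\downarrow0$ in the Stieltjes function $\psi/(\gamma\phi)$ of Lemma \ref{pick}.

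For general $f\in\HH$, integrating the representation of $-f'/f$ gives
\[
\frac{f(\varepsilon+x)}{f(\varepsilon)}=\exp\Big(-ax-\int\log\Big(1+\frac{x}{\varepsilon+s}\Big)\mu(\rmd s)\Big).
\]
This is a pointwise limit of finite products of the above kind, all bounded by $1$. By dominated convergence, \eqref{frac} holds with each $f_j$ replaced by $f_j(\varepsilon+\cdot)$. Monotone convergence as $\varepsilon\downarrow0$ then gives \eqref{frac} itself.

Dividing \eqref{frac} by $\beta$ and letting $\beta\downarrow0$ proves the first assertion. Subtracting \eqref{frac} from $1$ and using (F1) proves the second for $\delta=1$. For $\delta<1$ use
\[
(b+x)^{-\delta}=\frac{\sin\pi\delta}{\pi}\int_0^\infty\frac{\sigma^{-\delta}\,\rmd\sigma}{b+\sigma+x}.
\]

(ii)\ Suppose that all $C_i'>0$, and put $C^\tau=C'+\tau(C-C')$. Then
\[
K_{\langle C,Y\rangle}(\lambda)-K_{\langle C',Y\rangle}(\lambda)
=\lambda\int_0^1\EE_{\lambda C^\tau}\langle C-C',Y\rangle\,\rmd\tau,
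\]
which is in $\CB$ by (i). In general, add $\varepsilon$ to all entries of $C$ and $C'$ and let $\varepsilon\downarrow0$. \halmos

\subsection{The Characterisation}
\begin{theorem}\label{main}
For a measure $\Lambda$ satisfying \eqref{tail}, the following are equivalent.

{\rm (a)} $\Lambda(\rmd x)=\rho(x)\rmd x$ for some $\rho\in\HH$.

{\rm (b)} $X_t(c)\dom X_t(c')$ for all $t>0$ and all finitely supported sequences with $0\preceq c'\preceq c$.

\noindent When these hold, each such $X_t(c)$ is a generalised gamma convolution.
\end{theorem}

\pf{Theorem \ref{main}}
The last assertion follows from (b) on taking $c'=ac$ in Remark \ref{basic}(i).

\smallskip
(a)$\Rightarrow$(b). Fix $t$, and let $c,c'$ vanish beyond $n$. For $N\ge n$ define $\varepsilon_N$ by $t\lambar(\varepsilon_N)=N$. Let $x_1>\cdots>x_N$ be the order statistics of $N$ independent variables with density proportional to $\rho$ on $(\varepsilon_N,\infty)$, and put $x_{N+1}=\varepsilon_N$. The spacings $y_k=x_k-x_{k+1}$ have density proportional to
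\begin{equation}\label{spac}
\prod_{k=1}^N\rho(\varepsilon_N+y_k+\cdots+y_N),\qquad y\in(0,\infty)^N,
\end{equation}
which is of the form \eqref{dens}. Since $\sum_{k\le N}c_kx_k=\sum_{k\le N}C_ky_k+C_N\varepsilon_N$, Proposition \ref{comp}(ii) gives $\sum c_kx_k\dom\sum c_k'x_k$.

The variables $t\lambar(x_k)$ are the increasing order statistics of $N$ uniform variables on $(0,N)$. The first $n$ of them converge in law to $(\Gamma_1,\ldots,\Gamma_n)$. Thus $(x_k)_{k\le n}$ converges in law to $(\Delta_t^{(k)})_{k\le n}$, and (b) follows.

\smallskip
(b)$\Rightarrow$(a). We use large weights on the lower spacings to hold one point at the level $1/\lambda$, and then read off $-\rho'/\rho$ at that level from the spacing above it.

\smallskip
\emph{Step 1: regularity.} By (b), $\Delta_t^{(1)}$ is a GGC. Its distribution function is $G_t=e^{-t\lambar}$, so it is nondegenerate, with left extremity $0$. Let $m_t\in(0,\infty]$ be the mass of its Thorin measure $U_t$, and take $0<\delta<m_1$. By \eqref{mass},
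\[
G_1(x)\le e\,\EE e^{-\Delta_1^{(1)}/x}\le Ax^\delta,\qquad x>0,
\]
for some constant $A$. Then $G_t(x)\le A^tx^{\delta t}$, so $\EE e^{-\lambda\Delta_t^{(1)}}=O(\lambda^{-\delta t})$ and $m_t\ge\delta t$. The characteristic function of $\Delta_t^{(1)}$ at $\zeta$ has modulus
\[
\exp\Big(-\frac12\int\log(1+\zeta^2/s^2)\,U_t(\rmd s)\Big)=O(|\zeta|^{-m})\quad\text{for every } m<m_t.
\]
Taking $t$ large, we find that $G_t$, and hence $\lambar$, is $C^2$ on $(0,\infty)$. Put $\rho=-\lambar{}'$.

The density $t\rho G_t$ is continuous and unimodal. Its support reaches $0$, and is unbounded because the law is infinitely divisible and nondegenerate. Hence $\rho>0$ everywhere. Given $\varepsilon>0$, we have $G_t(\varepsilon/2)>1/2$ for small $t$, which forces the mode to be less than $\varepsilon$. Then $\rho G_t$ is nonincreasing on $(\varepsilon,\infty)$. Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ shows that $\rho$ is nonincreasing. By \eqref{tail}, $\rho(0+)=\infty$ and $\rho(\infty)=0$.

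\smallskip
\emph{Step 2: tilted means.} Write \eqref{Xc} as $\langle C,Y\rangle$, so that $Y_1,\ldots,Y_{n-1}$ are spacings and $Y_n=\Delta_t^{(n)}$. Let $C\in(0,\infty)^n$. Apply (b) with $C_i$ increased by $\varepsilon$, divide the difference of the exponents by $\varepsilon\lambda$, and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{tilt}
\frac{\EE\big(Y_ie^{-\lambda\langle C,Y\rangle}\big)}{\EE\big(e^{-\lambda\langle C,Y\rangle}\big)}\in\St,\qquad 1\le i\le n.
\end{equation}

We use Laplace's method in the following form. Let $g$ be concave on an open interval, with a unique maximiser $a^*$ in it. Let $h_1,h_2$ be positive and continuous there, with $\int h_je^g<\infty$. Then
\begin{equation}\label{lap}
\int h_1e^{Ng}\Big/\int h_2e^{Ng}\ \longrightarrow\ h_1(a^*)/h_2(a^*),\qquad N\to\infty.
\end{equation}

For $n=1$ and $C=t$, the function in \eqref{tilt} is $\int a\rho(a)e^{tg(a)}\rmd a/\int\rho(a)e^{tg(a)}\rmd a$, where $g(a)=-\lambar(a)-\lambda a$. Outside a countable set of $\lambda$, the equation $\rho(a)=\lambda$ has a unique solution $a^*(\lambda)$, and the ratio tends to $a^*(\lambda)$ as $t\to\infty$. Functions in $\CB$ are nondecreasing, so $\lambda a^*(\lambda)$ is nondecreasing outside that set. An interval of constancy of $\rho$ would give $a^*$ a downward jump, which is therefore impossible. So $\rho$ is a strictly decreasing bijection of $(0,\infty)$.

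\smallskip
\emph{Step 3: admissible levels.} For $a>0$ and $z\in(0,\infty)^n$ put
\[
Z_n(a,z)=\int_{(0,\infty)^n}e^{-\langle z,y\rangle}\prod_{k=1}^n\rho(a+y_k+\cdots+y_n)\,\rmd y.
\]
Let $Z_{n,i}$ be the same integral with an extra factor $y_i$, and let $M_{n,i}=Z_{n,i}/Z_n$. All three are finite, positive and continuous in $a$. Call a function $x:(0,\infty)\to(0,\infty)$ \emph{admissible} if
\[
\lambda\mapsto M_{n,i}(x(\lambda),\lambda C)\ \text{ is in }\St\quad\text{for all } n\in\N,\ i\le n,\ C\in(0,\infty)^n.
\]
A finite, positive pointwise limit of admissible functions is admissible.

The first $n$ spacings and the point $\Delta_t^{(n+1)}=a$ have joint density
\[
t^{n+1}\rho(a)e^{-t\lambar(a)}\prod_{k=1}^n\rho(a+y_k+\cdots+y_n).
\]
Apply \eqref{tilt} in dimension $n+1$ with the vector $(C,tB)$, where $B>0$. It shows that
\[
\frac{\int_0^\infty\rho(a)Z_{n,i}(a,\lambda C)\,e^{-t(\lambar(a)+\lambda Ba)}\rmd a}
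{\int_0^\infty\rho(a)Z_n(a,\lambda C)\,e^{-t(\lambar(a)+\lambda Ba)}\rmd a}\in\St.
\]
Both integrals are finite at $t=1$, being expectations of bounded variables. Letting $t\to\infty$ and using \eqref{lap}, we find that $\rho^{-1}(B\lambda)$ is admissible for every $B>0$.

\smallskip
\emph{Step 4: $1/\lambda$ is admissible.} Let $x$ be admissible. Use $n+N$ spacings, and give each of the lowest $N$ the weight $NB$. Write $b$ for the position of the $(n+1)$st point, and integrate out the $N-1$ points in $(a,b)$. This gives
\[
Z_{n+N}\big(a,\lambda(C,NB,\ldots,NB)\big)
=\int_a^\infty\rho(b)Z_n(b,\lambda C)\frac{\Lambda(a,b)^{N-1}}{(N-1)!}e^{-N\lambda B(b-a)}\rmd b,
\]
and the same formula relates $Z_{n+N,i}$ to $Z_{n,i}$ for $i\le n$.

The function $g(b)=\log\Lambda(a,b)-\lambda Bb$ is strictly concave on $(a,\infty)$ and tends to $-\infty$ at both ends. Its maximiser $b=T_{\lambda B}(a)$ solves $\Lambda(a,b)=\rho(b)/(\lambda B)$. Put $a=x(\lambda)$ and apply \eqref{lap} with
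\[
h_1(b)=\rho(b)Z_{n,i}(b,\lambda C)/\Lambda(a,b),\qquad h_2(b)=\rho(b)Z_n(b,\lambda C)/\Lambda(a,b).
\]
It follows that $\lambda\mapsto T_{\lambda B}(x(\lambda))$ is admissible.

Since $\rho$ decreases, $b=T_{\lambda B}(a)$ satisfies
\[
\frac{\rho(b)}{\rho(a)}\cdot\frac1{\lambda B}\le b-a\le\frac1{\lambda B}.
\]
Take $B\in\N$ and apply $T_{\lambda B}$ to $x(\lambda)$ a total of $B$ times. Each iterate is admissible and lies in $[x(\lambda),x(\lambda)+1/\lambda]$, where $\log\rho$ is uniformly continuous. So the last iterate tends to $x(\lambda)+1/\lambda$ as $B\to\infty$, and this function is admissible. Finally take $x(\lambda)=\rho^{-1}(B'\lambda)$ and let $B'\to\infty$. We conclude that $1/\lambda$ is admissible.

\smallskip
\emph{Step 5: conclusion.} In $M_{n,n}(1/\lambda,\lambda C)$ take $C=(A,\ldots,A,n\varepsilon)$ and let $A\to\infty$. After scaling $y_1,\ldots,y_{n-1}$ by $A$, dominated convergence shows that these spacings may be set to zero. Put $y_n=s/n$, multiply by $n$, and write $a=1/\lambda$. We obtain
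\[
\frac{\int_0^\infty se^{-\varepsilon\lambda s}\big(\rho(a+s/n)/\rho(a)\big)^n\rmd s}
{\int_0^\infty e^{-\varepsilon\lambda s}\big(\rho(a+s/n)/\rho(a)\big)^n\rmd s}\in\St.
\]
The $n$th powers are bounded by $1$ and converge to $e^{-sh(a)}$, where $h=-\rho'/\rho$. Hence $1/(\varepsilon\lambda+h(1/\lambda))\in\St$. By (F2), $\varepsilon/x+h(x)$ is a Stieltjes function of $x$. Letting $\varepsilon\downarrow0$ gives $h\in\St$, which is (a). \halmos

\begin{remark}\label{iid}
Formula \eqref{spac} with $\varepsilon_N=0$ also covers a finite i.i.d.\ sample from any probability density in $\HH$. Every linear combination of its decreasing order statistics with $c\succeq0$ is a GGC, and these combinations increase for $\dom$ as $c$ increases for $\preceq$.
\end{remark}

\section{Trimmed Subordinators and Trimmed Stable Laws}\label{trim}
\subsection{Trimming as Thinning}
\begin{theorem}\label{thin}
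Let $S$ be a driftless subordinator whose L\'evy measure is infinite, with density $\rho\in\HH$. Fix $t>0$, and put ${}^{(r)}S_t=\sum_{k>r}\Delta_t^{(k)}$ for $r=0,1,\ldots$

{\rm (i)} Each ${}^{(r)}S_t$ is a GGC without drift, and ${}^{(r)}S_t\dom{}^{(r+1)}S_t$.

{\rm (ii)} There are nonrandom functions $1=p_0\ge p_1\ge\cdots\ge0$ on $(0,\infty)$, depending on $t$, such that for each $r$
\begin{equation}\label{thinning}
{}^{(r)}S_t\eqd\sum_{k\ge1}\Delta_t^{(k)}\,{\bf 1}\big\{\eta_k\le p_r(\Delta_t^{(k)})\big\},
\end{equation}
where the $\eta_k$ are i.i.d.\ uniform on $(0,1)$ and independent of $S$.
\end{theorem}

\pf{Theorem \ref{thin}}
(i)\ Let $c^{r,n}$ be the indicator of $\{r+1,\ldots,n\}$. Then $0\preceq c^{r+1,n}\preceq c^{r,n}$, and $X_t(c^{r,n})\uparrow{}^{(r)}S_t$. The GGC property and the comparison follow from Theorem \ref{main} and closure under weak limits. Drifts are nonnegative and add under convolution. Since $S_t$ has none, neither has ${}^{(r)}S_t$.

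(ii)\ Let $\nu_r$ be the L\'evy density of ${}^{(r)}S_t$. Then $\nu_0=t\rho$, and $\nu_r-\nu_{r+1}$ is completely monotone by (i), hence nonnegative. Put $p_r=\nu_r/\nu_0$. The points retained in \eqref{thinning} form a Poisson process with intensity $\nu_r(x)\rmd x$, so their sum has the law of ${}^{(r)}S_t$. \halmos

\subsection{The Stable Subordinator}
Let $\lambar(x)=x^{-\alpha}$, $0<\alpha<1$. Ipsen and Maller point out that their formulae remain meaningful for noninteger $r$. Accordingly, for real $r\ge0$ define
\[
{}^{(r)}S_1=\sum_{k\ge1}\Gamma_{r+k}^{-1/\alpha},
\]
where $\Gamma_0=0$ and $\Gamma_{r+k}$ is $\Gamma_r$ plus the $k$th arrival time of an independent unit rate Poisson process. The summand removed by trimming now has a particularly simple form.

\begin{theorem}\label{stable}
Let $0<\alpha<1$ and $r\ge0$. Then ${}^{(r)}S_1$ is a GGC. For each $0<\delta\le1/\alpha$ there is a random variable $W\ge0$ such that
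\begin{equation}\label{WE}
{}^{(r)}S_1\eqd{}^{(r+\delta)}S_1+W{\bf e},
\end{equation}
where ${\bf e}$ is standard exponential and the three variables on the right are independent.
\end{theorem}

\pf{Theorem \ref{stable}}
Give $x_1>\cdots>x_N>x_{N+1}:=N^{-1/\alpha}$ the density proportional to $x_1^{-\alpha r}\prod_{k\le N}x_k^{-\alpha-1}$. The spacings $y_k$ have a density of the form \eqref{dens}, so $x_1+\cdots+x_n$ is a GGC for $n\le N$. Let $L_r^{n,N}$ be its Laplace transform.

The variables $u_k=x_k^{-\alpha}$ have density proportional to $u_1^r$ on $0<u_1<\cdots<u_N<N$. So they are jointly distributed as $N\Gamma_{r+k}/\Gamma_{r+N+1}$. Letting $N\to\infty$ and then $n\to\infty$, we see that $L_r^{n,N}$ converges to the Laplace transform $L_r$ of ${}^{(r)}S_1$. This variable is therefore a GGC.

Replacing $r$ by $r+\delta$ multiplies the density by a constant times $x_1^{-\alpha\delta}$. Hence, with $C_k=\min(k,n)$,
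\[
\frac{L_{r+\delta}^{n,N}(\lambda)}{L_r^{n,N}(\lambda)}
=\text{const}\cdot\EE_{\lambda C}\big(N^{-1/\alpha}+y_1+\cdots+y_N\big)^{-\alpha\delta},
\]
which is in $\CB$ by Proposition \ref{comp}(i). Passing to the limit and using (F2),
\[
\frac{L_r(\lambda)}{L_{r+\delta}(\lambda)}=a+\int_{[0,\infty)}\frac{\mu(\rmd s)}{\lambda+s}.
\]
Letting $\lambda\downarrow0$ gives $\mu\{0\}=0$ and $a+\int s^{-1}\mu(\rmd s)=1$. Let $W$ equal $0$ with probability $a$, and $1/s$ with probability $s^{-1}\mu(\rmd s)$. The right side is then $\EE(1+\lambda W)^{-1}=\EE e^{-\lambda W{\bf e}}$. \halmos

\begin{remark}\label{perp}
(i)\ Iterate \eqref{WE} with $\delta=1$, and note that ${}^{(k)}S_1\to0$. There are then independent variables $W_k,{\bf e}_k$ with ${}^{(r)}S_1\eqd\sum_{k>r}W_k{\bf e}_k$ for each integer $r\ge0$. The tail sums of the ordered jumps thus have the same individual laws as the tail sums of one sequence of independent mixed exponential variables.

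(ii)\ The GGC assertion alone has a short second proof. For integer $r$,
\[
\sum_{k=r+1}^N\Gamma_k^{-1/\alpha}=\Gamma_N^{-1/\alpha}\big(1+P_{N-1}(1+P_{N-2}(\cdots(1+P_{r+1})))\big),
\]
where the $P_k=(\Gamma_{k+1}/\Gamma_k)^{1/\alpha}$ are Pareto variables, independent of each other and of $\Gamma_N$. One can now apply the theorem of \citet{B15} that products of independent GGCs are GGCs. \citet[Prop.~9]{BB} use that theorem similarly for exponential functionals. This argument does not give the factorisations.
\end{remark}

\subsection{Jumps of Both Signs}
For a real L\'evy process $Z$, let ${}^{(r,s)}Z_t$ be $Z_t$ with its $r$ largest positive jumps and its $s$ largest negative jumps (in magnitude) on $[0,t]$ removed. Here $r,s\ge0$ are integers, and nothing is removed on a side with no jumps.

An \emph{extended GGC} is an infinitely divisible law with a L\'evy density $\nu$ such that $x\nu(x)$ and $x\nu(-x)$ are completely monotone on $(0,\infty)$. Such laws are self-decomposable, and the class is closed under weak limits \citep[Chap.~7]{B92}. A smooth density which vanishes at $\pm\infty$ is \emph{bell-shaped} if its $n$th derivative changes sign exactly $n$ times, for every $n$.

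\begin{theorem}\label{two}
Suppose that, on each half-line, the L\'evy measure of $Z$ is either zero, or infinite with a density in $\HH$ as a function of $|x|$. Let $t>0$.

{\rm (i)} ${}^{(r,s)}Z_t$ is an extended GGC, and $Z_t\eqd{}^{(r,s)}Z_t+D-D'$, where the terms on the right are independent and $D,D'$ are in the Bondesson class.

{\rm (ii)} If $Z$ is stable, of any index $\alpha\in(0,2)$ and any skewness, then ${}^{(r,s)}Z_t$ is self-decomposable and has a $C^\infty$, bell-shaped density.
\end{theorem}

\pf{Theorem \ref{two}}
(i)\ The Gaussian part and the two one-sided jump parts are independent. So it suffices to treat a process with positive jumps only and no Gaussian part.

Put $q(u)=\laminv(u/t)$. This function is decreasing and square integrable on $(1,\infty)$, so $\sqrt u\,q(u)\to0$. Write $\Delta_t^{(k)}=q(\Gamma_k)$. By the L\'evy--It\^o decomposition, $\sum_{k\le n}q(\Gamma_k)-\int_1^{\Gamma_n}q(u)\rmd u$ converges a.s.\ to $Z_t$ plus a constant. On the event $\Gamma_n\ge n/2$, whose probability tends to $1$,
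\[
\Big|\int_n^{\Gamma_n}q(u)\rmd u\Big|\le|\Gamma_n-n|\,q(n/2),
\]
and the right side tends to $0$ in probability. Hence there are constants $b_n$, not depending on $r$, such that $X_t(c^{r,n})-b_n\to{}^{(r,0)}Z_t$ in probability. By Theorem \ref{main} the limit is an extended GGC.

That theorem also gives $X_t(c^{0,n})-b_n\eqd X_t(c^{r,n})-b_n+D_n$, with $D_n$ an independent summand in the Bondesson class. The sequence $D_n$ is tight, as a difference of tight sequences. A subsequential limit supplies $D$.

(ii)\ Stable L\'evy densities satisfy the hypothesis. We may suppose there are positive jumps, with L\'evy measure $\Lambda$. Given $\Delta_t^{(r+1)}=v$, the smaller positive jumps form a Poisson process with intensity $t\Lambda$ on $(0,v)$. Therefore
\[
\big|\EE e^{\rmi\zeta\,{}^{(r,s)}Z_t}\big|
\le\PP\big(\Delta_t^{(r+1)}<1/|\zeta|\big)+\exp\Big(-t\int_0^{1/|\zeta|}(1-\cos\zeta x)\Lambda(\rmd x)\Big).
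\]
Both terms are $O(e^{-b|\zeta|^\alpha})$ for some $b>0$, so there is a $C^\infty$ density. By \citet[Cor.~1.2]{Kw}, every smooth density of an extended GGC is bell-shaped. \halmos

The case $r=s=0$ of the bell-shape assertion is the theorem of \citet[Cor.~1.3]{Kw} on stable densities.

\section{Poisson-Dirichlet Distributions and the Negative Binomial Point Process}\label{pd}
Let $(P_k)$ have the $\PD(0,\theta)$ distribution. Independently, let $\xi_k$ be i.i.d.\ copies of a variable $\xi\ge0$ with $\EE\log(1+\xi)<\infty$. A variable distributed as $M_\theta(\xi)=\sum_k\xi_kP_k$ is a \emph{Dirichlet mean of order $\theta$}. It satisfies the identity
\begin{equation}\label{CR}
\EE e^{-\lambda\Gamma_\theta M_\theta(\xi)}=\exp\big(-\theta\,\EE\log(1+\lambda\xi)\big)
\end{equation}
of \citet{CR}. The resulting link with GGCs, which we use below, is surveyed by \citet{JRY}.

For $0<\alpha<1$ and $r>0$, let $\BN(r,\tilde\Lambda)$ be the negative binomial point process in \citet{IM}. This is a Poisson process with the random intensity $\Gamma_r\tilde\Lambda$, where $\tilde\Lambda(\rmd x)=\alpha x^{-\alpha-1}{\bf 1}_{\{0<x<1\}}\rmd x$. Write $J_r(1)>J_r(2)>\cdots$ for its points. For integer $r$, these points divided by their sum ${}^{(r)}T$ have the law $\PD_\alpha^{(r)}$.

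\begin{theorem}\label{means}
Let $(V_k)$ and $\theta$ be given by one of the following:

{\rm (i)} $(V_k)$ has the ranked $\PD(\alpha,\theta)$ distribution, with $0\le\alpha<1$ and $\theta>0$;

{\rm (ii)} $V_k=J_r(k)$ and $\theta=1+\alpha r$, with $0<\alpha<1$ and $r>0$.

\noindent Then for every bounded sequence $c\succeq0$ there is a variable $\xi^c\ge0$ such that
\[
\sum_{k\ge1}c_kV_k\eqd M_\theta(\xi^c).
\]
If $c'$ is also bounded and $0\preceq c'\preceq c$, then $\xi^{c'}$ is stochastically smaller than $\xi^c$.
\end{theorem}

\pf{Theorem \ref{means}}
Put $M^c=\sum_kc_kV_k$. We first prove
\begin{equation}\label{GM}
\Gamma_\theta M^c\dom\Gamma_\theta M^{c'}.
\end{equation}
Truncating both sequences at $n$ preserves their order, and $\sum_kV_k<\infty$. So we may suppose that they vanish beyond $n$.

In case (i) with $\alpha=0$, the $\Gamma_\theta V_k$ are the ordered jumps of a gamma subordinator up to time $\theta$, and Theorem \ref{main} applies.

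In case (i) with $\alpha>0$, let $\Lambda(\rmd x)=\alpha x^{-\alpha-1}e^{-x}\rmd x/\Gamma(1-\alpha)$. By \citet[Prop.~21]{PY}, the $\Gamma_\theta V_k$ are distributed as the ordered jumps of the corresponding subordinator up to an independent Gamma$(\theta/\alpha,1)$ time. Give $x_1>\cdots>x_N>\varepsilon>0$ the joint density proportional to
\[
\varepsilon^{N\alpha+\theta-1}\prod_{k=1}^Nx_k^{-\alpha-1}e^{-x_k}.
\]
In terms of the spacings and $\varepsilon$, this has the form \eqref{dens}. The marginal density of $\varepsilon$ is proportional to $\varepsilon^{\theta-1}\chi(\varepsilon)^N$, where
\[
\chi(\varepsilon)=\Gamma(1-\alpha)\varepsilon^\alpha\lambar(\varepsilon)=\int_1^\infty\alpha x^{-\alpha-1}e^{-\varepsilon x}\rmd x.
\]
Here $1-\chi(\varepsilon)\sim\Gamma(1-\alpha)\varepsilon^\alpha$ as $\varepsilon\downarrow0$, and $\chi(\varepsilon)\le e^{-\varepsilon}$. So $\chi(\varepsilon)\le e^{-b\varepsilon^\alpha}$ for all $\varepsilon$, with some $b>0$. By dominated convergence, $N\Gamma(1-\alpha)\varepsilon^\alpha$ converges in law to Gamma$(\theta/\alpha,1)$, and so does $\tau_N=N/\lambar(\varepsilon)$. The variables $\tau_N\lambar(x_k)$ are uniform order statistics on $(0,N)$, independent of $\varepsilon$. Thus $(x_k)_{k\le n}$ converges in law to $(\Gamma_\theta V_k)_{k\le n}$, and Proposition \ref{comp}(ii) gives \eqref{GM}.

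In case (ii), integrating out $\Gamma_r$ shows that $(J_r(k))_{k\le n}$ has density proportional to
\[
H(x)=x_n^{\alpha(r+n)}\prod_{k=1}^nx_k^{-\alpha-1},\qquad 1>x_1>\cdots>x_n>0.
\]
The function $H$ is homogeneous of degree $\alpha r-n$. After multiplication by an independent Gamma$(1+\alpha r,1)$ variable, the density becomes proportional to
\[
\int_{x_1}^\infty g^{\alpha r}e^{-g}g^{-n}H(x/g)\,\rmd g=e^{-x_1}H(x),\qquad x_1>\cdots>x_n>0.
\]
In terms of the spacings and $x_n$, this has the form \eqref{dens}, and \eqref{GM} again follows.

By \eqref{GM} and Remark \ref{basic}(i), $\Gamma_\theta M^c$ is a GGC. Its Laplace transform $\EE(1+\lambda M^c)^{-\theta}$ is at least a positive multiple of $\lambda^{-\theta}$ for $\lambda\ge1$. Hence it has no drift and, by \eqref{mass}, its Thorin measure $U^c$ has mass at most $\theta$. Let $\xi^c$ equal $1/s$ with probability $U^c(\rmd s)/\theta$, and $0$ otherwise. Then \eqref{thorin} and \eqref{CR} give $\Gamma_\theta M^c\eqd\Gamma_\theta M_\theta(\xi^c)$. The factor $\Gamma_\theta$ cancels, since the characteristic function of $\log\Gamma_\theta$ has no zeros.

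Finally, for all but countably many $s>0$, \eqref{thorin} gives
\[
\lim_{\eta\downarrow0}\im K_{\Gamma_\theta M^c}(-s+\rmi\eta)=\pi U^c(0,s)=\pi\theta\,\PP(\xi^c>1/s).
\]
By \eqref{GM} and (F1), this is at least the corresponding quantity for $c'$. \halmos

\begin{remark}
Taking all $c_k=1$ in case (ii) shows that ${}^{(r)}T$ is a Dirichlet mean of order $1+\alpha r$. Its density is the function $g_r$ which appears throughout the stick-breaking formulae of Ipsen and Maller. The reciprocal of the largest $\PD_\alpha^{(r)}$ frequency is $1+{}^{(r+1)}T$, and so is a Dirichlet mean of order $1+\alpha(r+1)$.
\end{remark}

\section{Discussion and Applications}\label{dis}
Ipsen and Maller motivate trimming by capital distribution curves and word frequency plots, where a few leading values depart from the pattern of the rest. Natural summaries of such data are linear in the ranked frequencies: the share of the top $k$ items, say, or of all but the top $r$. Under $\PD(\alpha,\theta)$ with $\theta>0$, Theorem \ref{means} places these within the distribution theory of Dirichlet means. For $\alpha=0$ it says that
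\[
\sum_kc_kV_k\eqd\sum_k\xi_kV_k.
\]
Thus bounded nonnegative weights assigned by rank can be replaced by i.i.d.\ weights which take no account of rank.

A second application is to robust statistics and reinsurance. Take a sample from a Pareto distribution, or from a Weibull or gamma distribution with shape at most $1$. By Remark \ref{iid}, its trimmed means, Winsorised means, range and Gini mean difference are all GGCs, and in particular are unimodal. The same holds for the total of the claims retained when the $r$ largest are ceded.

We have not treated trimming by modulus when there are jumps of both signs. Also, the necessity in Theorem \ref{main} concerns the full comparison property (b). We do not determine all $\Lambda$ for which the trimmed sums alone are infinitely divisible, although the Appendix shows that some condition is needed.

\section{Appendix: The Trimmed Dickman Sum is not Infinitely Divisible}\label{app}
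Take $\Lambda(\rmd x)=x^{-1}{\bf 1}_{\{0<x<1\}}\rmd x$ and $t=1$. Then $S_1$ is self-decomposable, with ordered jumps $e^{-\Gamma_k}$. So ${}^{(1)}S_1$ is distributed as $S_1$ times an independent uniform variable. Writing $K_0$ and $K_1$ for the exponents of $S_1$ and ${}^{(1)}S_1$, we get $(\lambda e^{-K_1})'=e^{-K_0}$, that is,
\begin{equation}\label{dick}
1-\lambda K_1'(\lambda)=e^{K_1(\lambda)-K_0(\lambda)}.
\end{equation}

Suppose ${}^{(1)}S_1$ were infinitely divisible. For $\sigma>0$ we have $\EE e^{\sigma\,{}^{(1)}S_1}\le\EE e^{\sigma S_1}\le\exp(e^\sigma)$, so its L\'evy measure would be carried by $(0,1]$. Then $K_1$ would be entire and of exponential type. The function in \eqref{dick} would be entire, of exponential type and without zeros. Hadamard's theorem would give $K_1(\lambda)-K_0(\lambda)=a\lambda$ for a constant $a$. Both variables have left extremity $0$, so $a=0$. This is impossible, since their means are $1/2$ and $1$.

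\end{document}
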